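# A Doubly Logarithmic Dwell-Time Threshold for Diminishing Excitation of Switched Polynomial Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how the dwell time limits the identification of a switched Hammerstein system. The nonlinearities are polynomials of degree at most $r$, and the input order is $q\ge2$. A dither of amplitude $k^{-\epsilon/2}$, $0<\epsilon<1/r$, is added to an arbitrary bounded feedback. The system is stable, the switching is deterministic and observed, and the noise and dither are independent, bounded, and have bounded densities.

Without switching, the smallest eigenvalue of the information matrix after $n$ steps is shown to be of order $n^{1-r\epsilon}$ under the worst feedback. When two subsystems alternate with a large dwell time $\tau$, this exponent drops by $(1+o(1))(q-1)\epsilon/\tau$ if $r=1$, but only by $\Theta(r^{-\tau/(q-1)})$ if $r\ge2$.

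For $r\ge2$ and dwell times growing like $A\log_r\log k$, there is a threshold at $A=q-1$. Above it, Recursive Least Squares (RLS) has squared error $O(\log n/n^{1-r\epsilon})$ almost surely. Below it, some feedback reduces the eigenvalue by more than any power of $\log n$ for infinitely many $n$. At an explicit plant, the loss yields a two-point lower bound for every estimator.

## 1 Introduction

Diminishing excitation makes a controlled system identifiable by adding to the control a dither that tends to zero [2]. Zhao and Chen [3] applied it to polynomial Hammerstein systems, and Zhang and Chen [1] to switched ones. For $J$ subsystems of orders $p,q$ and degree $r$, Theorem 2 of [1] states the squared error $O(\log t/t^\alpha)$ after $t$ visits to a subsystem, where $1/2<\alpha\le1-(Jp+q)r\epsilon$. This bound does not depend on how fast the system switches.

Later work on nonlinear feedback mainly concerns dither of fixed size. Li et al. [5] obtain an error inversely proportional to the dither amplitude for fully observed linear systems, whose regressor contains only the current input. Musavi et al. [6] treat analytic nonlinearities. For switched linear systems, Shi et al. [7] use the dwell time to bound the growth of the state. Wang and Tyagi [8] study switched nonlinear systems driven by noise. To our knowledge, none of these works determines how the dwell time affects the excitation that survives feedback.

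The effect comes from the following mechanism. Put $m=q-1$. A feedback can hide the dither in $u_{k-m}^r$ by cancelling this term against a small multiple of $u_k$. Measured in units of the dither, the control is then raised to the power $r$ every $m$ steps. A bounded control can keep this up for about $m\log_r\log k$ steps when $r\ge2$, and for order $\log k$ steps when $r=1$. It can then start afresh while another subsystem operates.

We show that no bounded feedback does substantially better. There are two cases.

i) If a positive fraction of all windows of length $\tau$ is spent in a subsystem, we bound its information from below for every bounded feedback (Theorem 1). The exponent does not involve $J$ or $p$.

ii) If the subsystem never operates for more than $\tau$ consecutive steps, and then rests for at least $m$ steps, we construct a feedback whose loss in the exponent has the same order in $\tau$ (Theorem 2).

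Our assumptions on the noise and dither are stronger than those of [1]. The proof of Theorem 1 compares volumes, in the spirit of data-rate theorems [10]. It then passes from single directions to the smallest eigenvalue as in the small-ball method [9]. The main new step is Lemma 5.

Section 2 describes the system and Section 3 the estimator. Section 4 proves the two theorems, and Section 5 applies them to alternating subsystems. Section 6 lists what remains open, and the Appendix proves Lemma 5.

## 2 Problem Formulation

Let $\lambda_k\in\{1,\dots,J\}$ be the subsystem that operates at time $k$. We use the regression model of [1]: when $\lambda_k=j$,

$$y_{k+1}=-\sum_{i=1}^p a_i^{(j)}y_{k+1-i}+\sum_{i=1}^q b_i^{(j)}G_j(u_{k+1-i})+\xi_{k+1},\qquad G_j(u)=\sum_{l=1}^r c_l^{(j)}u^l .$$

All signals vanish for $k\le0$, and $m=q-1\ge1$. Equivalently, $y_{k+1}=\theta^{(\lambda_k)\mathsf T}\varphi_k+\xi_{k+1}$, where

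$$\varphi_k=[\,y_k\ \cdots\ y_{k-p+1}\ \ u_k\ \cdots\ u_k^r\ \ \cdots\ \ u_{k-m}\ \cdots\ u_{k-m}^r\,]^{\mathsf T}$$

and $\theta^{(j)}$ lists the numbers $-a_i^{(j)}$ and $b_i^{(j)}c_l^{(j)}$. The input is

$$u_k=u_k^{(c)}+k^{-\epsilon/2}\varepsilon_k,\qquad 0<\epsilon<1/r,$$

where $u_k^{(c)}$ is a given control.

We estimate $\theta=\theta^{(1)}$. A *run* is a maximal interval of time during which one subsystem operates. Let $N_n(\tau)$ be the number of windows of $\tau$ consecutive times in $[1,n]$ on which $\lambda_k=1$ throughout.

## 3 Estimation Algorithm

The information matrix of subsystem 1 is

$$V_n=\sum_{k\le n,\ \lambda_k=1}\varphi_k\varphi_k^{\mathsf T}.$$

With an initial value $\hat\theta_0$ and a matrix $\Pi_0>0$, the RLS estimate is

$$\hat\theta_n=\hat\theta_{n-1}+\mathbf 1_{\{\lambda_n=1\}}(\Pi_0^{-1}+V_n)^{-1}\varphi_n\big(y_{n+1}-\hat\theta_{n-1}^{\mathsf T}\varphi_n\big).$$

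**Remark 1** With zero control, $\lambda_{\min}(V_n)\le\sum_{k\le n,\lambda_k=1}u_k^{2r}=O(n^{1-r\epsilon})$. So no switching law can guarantee an exponent above $1-r\epsilon$. The sum stays bounded if subsystem 1 operates only at the times $2^t$. Some condition on the frequency of visits is therefore needed, although none is listed in [1].

## 4 Convergence Analysis

Put $\mathscr F_k=\sigma(\xi_i,\varepsilon_i:i\le k)$. We make three assumptions.

**(A1)** The sequence $\{\lambda_k\}$ is deterministic and observed.

**(A2)** The variables $\xi_k,\varepsilon_k$, $k\ge1$, are independent and have mean zero. They are uniformly bounded and have uniformly bounded densities.

**(A3)** The control $u_k^{(c)}$ is measurable with respect to $\sigma(\mathscr F_{k-1},\xi_k)$. Both $|u_k^{(c)}|$ and $|y_k|$ are bounded by a constant.

We call the system *stable* if bounded inputs and noises give uniformly bounded outputs. This holds under condition (H5′) of [1].

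The positive constants $c,C$ may change from line to line. They never depend on the horizon $n$ or on the direction $\eta$ introduced below. In Lemmas 4 and 5 they depend only on $p,q,r$ and the bounds in (A2) and (A3). Starred constants depend only on $q$ and $r$. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm.

**Lemma 1** ([4]; Theorem 4.1 of [2]) *Consider a linear regression with adapted regressors and bounded martingale difference noise. If $\Lambda_{\max}$ and $\Lambda_{\min}$ are the extreme eigenvalues of $\Pi_0^{-1}+V_n$, then*

$$\|\hat\theta_n-\theta\|_2^2=O\big(\log(2+\Lambda_{\max})/\Lambda_{\min}\big)\quad a.s.$$

### 4.1 Case I: A Guarantee from Long Runs

We begin with a change of variables.

**Lemma 2** *Let $X=(X_1,\dots,X_N)$ be a bounded random vector with density at most $(s_1\cdots s_N)^{-1}$. Let $f_1,\dots,f_{N'}$ be real polynomials in $X$ of degree at most $r$. Let $w_i$ be a probability density that is bounded above and away from zero on the range of $X_i$.*

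*Choose sets $I\subset\{1,\dots,N\}$ and $K\subset\{1,\dots,N'\}$ of equal size, as measurable functions of $X$. Put $\Delta=\det(\partial f_k/\partial X_i)_{k\in K,i\in I}$, with $\Delta=1$ if the sets are empty. Then, for every $\delta>0$,*

$$E\Big[\log|\Delta|+\sum_{i\in I}\log\frac{s_i}{\delta}+\sum_{i\notin I}\log\big(s_iw_i(X_i)\big)\Big]\le\sum_{k=1}^{N'}E\log\Big(1+\frac{f_k^2}{\delta^2}\Big)+(N+N')\log(2\pi r).$$

*Proof* For fixed $I,K$, put

$$\Phi_{I,K}=|\Delta|\prod_{k\in K}\frac1{\delta(1+f_k^2/\delta^2)}\prod_{i\notin I}w_i(X_i).$$

Fix the variables outside $I$. By Bézout's theorem, each value of $(f_k)_{k\in K}$ has at most $r^{|I|}$ preimages with $\Delta\ne0$. The area formula therefore gives $\int\Phi_{I,K}\,dX\le(\pi r)^{|I|}$.

There are at most $2^{N+N'}$ pairs $(I,K)$. For the chosen pair it follows that $E[s_1\cdots s_N\Phi_{I,K}]\le(2\pi r)^{N+N'}$. Jensen's inequality completes the proof. ∎

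Let $0\ne v=(v_0,\dots,v_m)$ and $\rho\ge1$. We say that $v$ has *pivot $a$ at weight $\rho$* if

$$|v_a|\rho^a\ge\tfrac23\sum_i|v_i|\rho^i .$$

In that case $|v_a|\ge\rho^{-m}\|v\|$. Put $M=m(m+1)/2$, and set $v_i=0$ for $i\notin[0,m]$.

**Lemma 3**

*1) Let $\Lambda\ge2m$. For all but at most $M$ integers $t\ge0$, one term $|v_a|\rho^a$ at $\rho=\Lambda^{2t}$ is at least $\Lambda$ times each other term. In particular, $a$ is a pivot.*

*2) Vectors with distinct pivots at the same weight are linearly independent.*

*3) Let the vectors $v^j$, $j\in I\subset\mathbb Z$, have pivots $a_j$ at the same weight. Suppose that the integers $j+a_j$ are distinct, and let $K$ be their set. Then*

$$\big|\det(v^j_{k-j})_{k\in K,j\in I}\big|\ge\prod_{j\in I}\tfrac12|v^j_{a_j}| .$$

*Proof* When $t$ increases by one, the ratio of two nonzero terms, with the higher index in the numerator, is multiplied by at least $\Lambda^2$. It therefore lies in $(1/\Lambda,\Lambda)$ for at most one $t$. This proves 1).

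For 3), multiply row $k$ by $\rho^k$ and divide each column by its pivot entry. After the rows are reordered, the matrix is the identity plus a matrix whose absolute column sums are at most $1/2$. All its eigenvalues have modulus at least $1/2$, which gives 3). The same argument, applied to the pivot coordinates of the given vectors, proves 2). ∎

Now fix a horizon $n$ and put

$$\sigma=n^{-\epsilon/2},\qquad L=\log(1/\sigma),\qquad h=\max(p,q).$$

Reveal the signals in the order $y_1,u_1,y_2,u_2,\dots$. Given the past, each output has density at most $C$, and each input up to time $n$ has density at most $C/\sigma$. Hence, conditionally on $\mathscr F_s$, Lemma 2 applies to any collection of signals with times in $(s,n]$. We may take $s_i=c$ for an output and $s_i=c\sigma$ for an input.

Let $\eta=(\eta^y,\eta^u)$ satisfy $\|\eta\|_2=1$, and write

$$f_k=\eta^{\mathsf T}\varphi_k=\sum_{i=0}^{p-1}\eta^y_i\,y_{k-i}+\sum_{i=0}^mP_i(u_{k-i}),\qquad v(u)=\big(P_0'(u),\dots,P_m'(u)\big).$$

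Inputs and outputs are treated as separate coordinates, so $\partial f_k/\partial u_j=v_{k-j}(u_j)$. For $\mu\ge0$, $h\le s\le n-\tau$ and $1\le k\le\tau$, put

$$\delta=\sigma^re^{-\mu},\qquad \zeta_k=E\big[\log(1+f_{s+k}^2/\delta^2)\,\big|\,\mathscr F_{s-h}\big].$$

**Lemma 4** *Under (A1)–(A3),*

$$\mu\le C+\frac m\tau L+\frac1\tau\sum_{k=1}^\tau\zeta_k .$$

*If $\|\eta^u\|_2<1/2$, the right side may be lowered by $(r-1)L$.*

*Proof* Shift time so that $s=0$. Suppose first that $\|\eta^u\|_2\ge1/2$. Choose $u^\circ\in[-1,1]$ with $\|v(u^\circ)\|\ge c$. By Lemma 3, $v(u^\circ)$ has a pivot $a$ at a bounded weight.

Condition on $\mathscr F_{-a}$. Let $I$ consist of $u_{1-a},\dots,u_{\tau-a}$, and let $K=\{1,\dots,\tau\}$. Then $\Delta$ has degree at most $r-1$ in each variable, and Lemma 3 gives $|\Delta(u^\circ,\dots,u^\circ)|\ge c^\tau$.

If $u$ is bounded and has density at most $C/\sigma$, then for every complex $z$,

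$$E\log\frac{|u^\circ-z|}{|u-z|}\le E\log\Big(1+\frac C{|u-z|}\Big)\le L+C .$$

Replace the arguments $u^\circ$ by $u_{1-a},u_{2-a},\dots$ in this order, and apply this bound to the roots at each step. We obtain $E\log|\Delta|\ge-\tau(r-1)L-C\tau$.

Exactly $a$ of the random inputs lie outside $I$. Lemma 2 with uniform densities $w_i$ gives

$$-\tau(r-1)L+\tau\log(\sigma/\delta)-aL\le\sum_kE\log(1+f_k^2/\delta^2)+C\tau .$$

The left side equals $\tau\mu-aL$. Taking expectations given $\mathscr F_{-h}$ proves the claim in this case.

Suppose now that $\|\eta^u\|_2<1/2$. Then $\|\eta^y\|_2\ge1/2$, and $\eta^y$ has a pivot $a$ at a bounded weight. (Use Lemma 3 with $p-1$ in place of $m$; the case $p=1$ is trivial.) Condition on $\mathscr F_{-a}$ and let $I$ consist of $y_{1-a},\dots,y_{\tau-a}$, so that $|\Delta|\ge c^\tau$. At most $\tau+m$ inputs occur in $f_1,\dots,f_\tau$. Lemma 2 now gives

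$$\tau(rL+\mu)-(\tau+m)L\le\sum_k\zeta_k+C\tau ,$$

which is the second assertion. ∎

For $r\ge2$, the factor $m/\tau$ can be replaced by an exponentially small one.

**Lemma 5** *Under (A1)–(A3), if $r\ge2$, then*

$$\mu\le C+C_*r^{-\tau/m}L+C_*\sum_{k=1}^\tau r^{-k/m}\zeta_k .$$

*Proof* See the Appendix. ∎

Define

$$\kappa^+(\tau)=\begin{cases}m/\tau,&r=1,\\ \min\{m/\tau,\ C_*r^{-\tau/m}\},&r\ge2.\end{cases}$$

**Theorem 1** *Assume (A1)–(A3). Let $\tau_n=O(\log n)$ be positive integers with $\liminf_n N_n(\tau_n)/n>0$, and put $\alpha_n^+=1-r\epsilon-\epsilon\kappa^+(\tau_n)$. Then, almost surely,*

$$\liminf_{n\to\infty}\frac{\lambda_{\min}(V_n)}{n^{\alpha_n^+}}>0\qquad\text{and}\qquad\|\hat\theta_n-\theta\|_2^2=O\Big(\frac{\log n}{n^{\alpha_n^+}}\Big).$$

*Proof* Write $\tau=\tau_n$. Take $\mu=\kappa^+(\tau)L+C'$ with a large constant $C'$, so that $n\delta^2=e^{-2C'}n^{\alpha_n^+}$. By Lemmas 4 and 5, there are deterministic weights $\pi_k\ge0$ with $\sum_k\pi_k\le1$ such that

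$$Y_s=\sum_{k=1}^\tau\pi_k\log(1+f_{s+k}^2/\delta^2)\quad\text{satisfies}\quad E[Y_s\mid\mathscr F_{s-h}]\ge1 .$$

The variable $Y_s$ is $\mathscr F_{s+\tau}$-measurable, and $0\le Y_s\le C\log n$.

Sum over those $s\in[h,n-\tau]$ for which $\lambda_{s+1}=\dots=\lambda_{s+\tau}=1$. For large $n$ there are at least $c_1n$ of them, where $c_1>0$. Split them into residue classes modulo $\tau+h$ and apply Azuma's inequality to each class. Since $\log(1+x)\le x$, we get

$$\delta^{-2}\eta^{\mathsf T}V_n\eta\ge\sum_sY_s\ge c_1n/2,$$

except with probability at most $(\tau+h)\exp(-cn/\log^4n)$.

The function $\eta\mapsto(\eta^{\mathsf T}V_n\eta)^{1/2}$ is $C\sqrt n$-Lipschitz. It therefore suffices to have this bound on a net of the unit sphere whose mesh is a small multiple of $\delta$. Such a net has $n^{O(1)}$ points. A union bound and the Borel–Cantelli lemma give the first assertion, and Lemma 1 gives the second. ∎

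**Remark 2** Without switching we may take $\tau_n=1+\lfloor\log n\rfloor$, which gives $\lambda_{\min}(V_n)\ge cn^{1-r\epsilon}$ for large $n$. By Remark 1 this order is the best possible.

### 4.2 Case II: A Lower Bound from Short Runs

Define

$$\kappa^-(\tau)=\frac1{1+r+\dots+r^{\lceil\tau/m\rceil-1}},\qquad \alpha_n^-=\frac{(1-r\epsilon)(1-\epsilon)}{1-\epsilon+\epsilon\kappa^-(\tau_n)} .$$

**Theorem 2** *Assume (A1) and (A2), and let $\tau_n=O(\log n)$ be positive integers. Suppose that, for every $n$, no run of subsystem 1 contains more than $\tau_n$ times of $[1,n]$. Suppose also that its runs are separated by at least $m$ steps.*

*Then there are a control with $|u_k^{(c)}|\le1$, depending only on $k$ and $u_{k-m}$, and an infinite set of horizons $n$ with the following properties.*

*1) For all values of the system parameters, $\lambda_{\min}(V_n)\le Cn^{\alpha_n^-}$.*

*2) Suppose in addition that $G_1(u)=u^r$ and $b^{(1)}=(1,0,\dots,0)$. Let the $\xi_k$ have a common density $\psi^2$, where $\psi\ge0$ is absolutely continuous and $\psi'\in L^2(\mathbb R)$. Then for each of these $n$ there is a second Hammerstein subsystem 1, with the same autoregressive part, such that every estimator based on the data up to time $n+1$ has squared error at least $cn^{-\alpha_n^-}$, with probability at least $1/4$, for one of the two.*

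An admissible noise density is $\cos^2(\pi x/2)$ on $[-1,1]$.

*Proof* We choose the horizons inductively. Suppose that the control has been defined up to the previous horizon $n'$, with $n'=0$ at the start. Let $\bar\varepsilon$ bound all $|\varepsilon_k|$. For a large $n$, put

$$\kappa=\kappa^-(\tau_n),\qquad k_0=\big\lceil n^{(1-\epsilon)/(1-\epsilon+\epsilon\kappa)}\big\rceil,\qquad\omega=\bar\varepsilon k_0^{-\epsilon/2},\qquad H=\omega^{-\kappa}.$$

Since $k_0\ge n^{1-\epsilon}$, we can take $n$ so large that $\omega\le1$ and $n'+m+\tau_n\le k_0^{1-r\epsilon}$.

Let $\vartheta=c_2n^{-\alpha_n^-/2}$, where $c_2\in(0,1]$ is fixed below. Put $\nu=3\omega^{r-1}/H$ if $H\ge3$, and $\nu=0$ otherwise. Define $\eta$ by

$$f_k=\eta^{\mathsf T}\varphi_k=\nu u_k+u_{k-m}^r+\vartheta\nu u_{k-m}.$$

Then $\|\eta\|_2\ge1$.

Call a time $k\le n$ *cancelled* if $H\ge3$ and $k$ belongs to a run of subsystem 1 that begins after $k_0+m$. At cancelled times set

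$$u_k^{(c)}=-u_{k-m}^r/\nu-\vartheta u_{k-m}.$$

At all other times of $(n',n]$ set $u_k^{(c)}=0$.

*The control is bounded.* During the $m$ steps before a cancelled run, $|u_k|\le\omega$. If $k$ is cancelled and $|u_{k-m}|\le\omega x$ with $x\ge1$, then

$$\max(|u_k^{(c)}|,|u_k|)\le\omega\big(Hx^r/3+x+1\big)\le\omega Hx^r .$$

In the $b$th block of $m$ steps of the run, both are therefore at most $\omega H^{1+r+\dots+r^{b-1}}$. Since $b\le\lceil\tau_n/m\rceil$, this is at most $\omega H^{1/\kappa}=1$.

*The information is small.* The times $k\le n$ with $\lambda_k=1$ are of three kinds.

- If $k\le n'+m$, then $|f_k|\le C$.
- If $k$ is cancelled, then $f_k=\nu k^{-\epsilon/2}\varepsilon_k$.
- Every remaining time satisfies $k\le Ck_0$. This is clear if $H\ge3$. If $H<3$, then $\kappa\log k_0\le C$, and so $n\le Ck_0$. The control vanishes at $k$ and at $k-m$, and $\nu\le\omega^{r-1}$. Hence $|f_k|\le Ck^{-r\epsilon/2}$.

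Adding the three contributions gives

$$\eta^{\mathsf T}V_n\eta\le Ck_0^{1-r\epsilon}+Ck_0^{-(r-1+\kappa)\epsilon}n^{1-\epsilon}\le Cn^{\alpha_n^-},\tag{1}$$

where $C$ does not depend on $c_2$. This proves 1).

For 2) we use Le Cam's two-point method [11]. Take the second subsystem to have

$$G(u)=u^r+\vartheta\nu u,\qquad b=(1,0,\dots,0,\vartheta).$$

Its parameter vector is exactly $\theta+\vartheta\eta$.

The inputs depend only on the dither, so they have the same law under both systems. Given the inputs, the outputs are in one-to-one correspondence with the residuals $y_{k+1}-\theta^{(\lambda_k)\mathsf T}\varphi_k$. These residuals are independent. They equal $\xi_{k+1}$ under the first system and $\xi_{k+1}+\vartheta f_k\mathbf 1_{\{\lambda_k=1\}}$ under the second.

We have $\|\psi-\psi(\cdot-x)\|_{L^2}\le|x|\,\|\psi'\|_{L^2}$, and the squared Hellinger distance is subadditive over products. By (1), the total variation distance between the two laws is at most $Cc_2\|\psi'\|_{L^2}$. Choose $c_2$ so that this is at most $1/2$. The two parameter vectors are at distance at least $\vartheta$. Every estimator therefore errs by at least $\vartheta/2$, with probability at least $1/4$, under one of them. ∎

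## 5 Example

The two theorems meet when two subsystems operate in turn.

**Corollary** *Let the system be stable, and assume (A1) and (A2). Let subsystems 1 and 2 alternate, with all runs of length at least $m$. Controls are understood to be bounded and measurable as in (A3).*

*1) Let all runs have length $\tau$. Let $\alpha^*(\tau)$ be the supremum of the $\alpha$ such that, for every control, $\liminf_n\lambda_{\min}(V_n)/n^\alpha>0$ a.s. Then, for fixed $q,r,\epsilon$ and as $\tau\to\infty$,*

$$1-r\epsilon-\alpha^*(\tau)=\begin{cases}(1+o(1))\,m\epsilon/\tau,&r=1,\\ \Theta\big(r^{-\tau/m}\big),&r\ge2.\end{cases}$$

*2) Let $r\ge2$, and let a run beginning at time $k$ have length $(A+o(1))\log_r\log k$. If $A>m$, then for every control, almost surely,*

$$\liminf_n\frac{\lambda_{\min}(V_n)}{n^{1-r\epsilon}}>0,\qquad\|\hat\theta_n-\theta\|_2^2=O\Big(\frac{\log n}{n^{1-r\epsilon}}\Big).\tag{2}$$

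*If $0<A<m$, then for some control and infinitely many $n$,*

$$\lambda_{\min}(V_n)\le n^{1-r\epsilon}\exp\big(-(\log n)^{1-A/m-o(1)}\big).$$

*3) Let $r=1$. If the runs have length $(A+o(1))\log k$ with $A>0$, then (2) holds for every control. If they have length $o(\log k)$, then $\liminf_n\lambda_{\min}(V_n)/n^{1-\epsilon}=0$ for some control.*

*Proof* For 1), Theorems 1 and 2 give

$$\frac{(1-r\epsilon)\,\epsilon\kappa^-(\tau)}{1-\epsilon+\epsilon\kappa^-(\tau)}\le1-r\epsilon-\alpha^*(\tau)\le\epsilon\kappa^+(\tau).$$

Here $\kappa^-(\tau)=1/\lceil\tau/m\rceil$ if $r=1$, and $\kappa^-(\tau)\ge r^{-1-\tau/m}$ if $r\ge2$.

For 2) with $A>m$, take $\tau_n=\lceil m\log_r\log n\rceil$ for large $n$. Then $N_n(\tau_n)\ge cn$ and $\kappa^+(\tau_n)\log n\le C_*$, so Theorem 1 gives (2). For $A<m$, Theorem 2 applies with $\kappa^-(\tau_n)=(\log n)^{-A/m+o(1)}$.

For 3), use Theorem 1 with $\tau_n=\lceil(A/2)\log n\rceil$. In the second case, use Theorem 2 and $\kappa^-(\tau_n)\log n\to\infty$. ∎

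**Remark 3** The simulation in [1] has $J=p=q=2$ and $r=3$, for which the exponent stated there is $1-18\epsilon$. For these orders, under the assumptions of the corollary, runs of length $\tau$ give an exponent of at least $1-(3+1/\tau)\epsilon$. The worst-case exponent is $1-3\epsilon-\Theta(3^{-\tau})$, and the critical dwell time is $\log_3\log k$.

## 6 Concluding Remarks

Under our assumptions, the best exponent that diminishing excitation can guarantee is $1-r\epsilon$. For alternating subsystems, keeping the full order $n^{1-r\epsilon}$ takes a logarithmic dwell time in the linear model. In the polynomial model it takes only a doubly logarithmic one, with the sharp constant $q-1$.

Several questions remain. For $r\ge2$ we have not found the constant in front of $r^{-\tau/m}$, nor settled the critical case $A=m$. We do not know whether the factor $\log n$ in the error bound is needed. Finally, the eigenvalue bound in Theorem 2 holds for every plant, but the bound for all estimators is proved at a particular one. At other plants, an estimator that uses the product form $b_ic_l$ might do better than RLS.

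## 7 Appendix

*Proof of Lemma 5* Lemma 4 implies the claim whenever $\tau$ is bounded in terms of $q$ and $r$. If $\|\eta^u\|_2<1/2$ and $\tau\ge m$, the claim follows from the second assertion of Lemma 4, applied with $m$ in place of $\tau$. So assume that $\|\eta^u\|_2\ge1/2$.

Shift time so that $s=0$. It suffices to prove the inequality with all expectations, including those in $\zeta_k$, conditioned on $\mathscr F_0$. Let $[-U,U]$ contain all inputs, and put

$$\gamma=\frac1{16mMr},\qquad T=\frac{16rM}\gamma,\qquad\rho_t=(4m)^{2t}\quad(1\le t\le T).$$

By the pivot of a point $u$ we mean the pivot of $v(u)$.

**Step 1: a centre and a scale.** Write $v^{[l]}=v^{(l)}/l!$, and let $\beta$ be the constant vector $v^{[r-1]}$. By equivalence of norms, $\max_l\|v^{[l]}(u)\|\ge c$ on $[-U,U]$. Put

$$R=\min_{|u|\le U}\ \max_{0\le l\le r-2}\|v^{[l]}(u)\|^{1/(r-1-l)},$$

and let $u_*$ attain the minimum.

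Call $u\in[-U,U]$ *far* if $|u-u_*|>C_1R$, and *near* otherwise. For far $u$ and $C_1\ge1$, Taylor's formula gives

$$\big\|v(u)/(u-u_*)^{r-1}-\beta\big\|\le r/C_1 .$$

If a far point exists, then $R\le2U/C_1$. For large $C_1$ this forces $\|\beta\|\ge c$. We can therefore fix $C_1$ so large that the following hold.

- **(F1)** For far $u$, $\|v(u)\|\ge c|u-u_*|^{r-1}$.
- **(F2)** At each weight $\rho_t$, two far points cannot have different pivots. Indeed, the pivot of a far point carries more than half of $\sum_i|\beta_i|\rho_t^i$.
- **(F3)** At some weight $\rho_t$, all far points have a common pivot. Indeed, by Lemma 3, for some $t$ one term carries at least $4/5$ of that sum.

Let $\mathcal C$ consist of $u_*$ and the real parts of the roots of the nonzero $P_i'$. Put $d(u)=\operatorname{dist}(u,\mathcal C)$ and

$$\ell=\log^+\frac{d(u)}\sigma,\qquad\ell^*=\log^+\frac{|u-u_*|}\sigma,\qquad\chi=\log^+\frac R\sigma,$$

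$$D=\max(\chi-\ell,\ \ell^*-\chi),\qquad g=\log\frac{\|v(u)\|}{\sigma^{r-1}} .$$

Then $0\le\ell\le\ell^*\le L+C$, $D\ge0$ and $\ell\le\chi+D$. A subscript $j$ denotes evaluation at $u_j$. Almost surely no input lies in $\mathcal C$.

We write $\succeq$ for an inequality that holds up to an error $C\big(1+\log^+(\sigma/d(u_j))\big)$ for each input involved. By the density bound, each such error has expectation at most $C$. We claim that

$$g\succeq\chi+(r-2)\ell\quad\text{for all }u,\tag{3}$$

$$g\succeq(r-1)\ell^*\ \text{ and }\ \ell^*\ge\chi\quad\text{for far }u,\qquad\ell^*\le\chi+C\quad\text{for near }u.\tag{4}$$

The definition of far points and (F1) give (4), and hence (3) for far $u$.

Let $u$ be near. All roots of the nonzero $P_i'$ are at distance at least $d=d(u)$ from $u$, so $\|v^{[l]}(u)\|\le C\|v(u)\|d^{-l}$. By the definition of $R$, some $l\le r-2$ has $\|v^{[l]}(u)\|\ge R^{r-1-l}$. Since $d\le C_1R$, it follows that $\|v(u)\|\ge cRd^{r-2}$. This gives (3) if $R\ge\sigma$. If $R<\sigma$, use in addition $R\ge d/C_1$.

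**Step 2: matchings.** Let $\bar b=\lfloor\tau/m\rfloor$. For $1\le b\le\bar b$, put

$$S_b=\sum_{j=1}^{bm}E\ell_j,\qquad Z_b=\sum_{k=1}^{bm}\zeta_k,\qquad W_b=S_b-S_{b-1}+b^{-2}S_b+Z_b+Cb^2,$$

with $S_0=0$. Call the indices $1\le j\le(b-1)m$ *columns*.

A *matching* at weight $\rho$ selects, as a measurable function of the inputs, some columns $j$ that have pivots $a_j$, in such a way that the rows $j+a_j$ are distinct. The *gain* of a column is

$$\Gamma_j=\begin{cases}\mu+g_j-m\log\rho,&j\text{ selected},\\-\ell_j,&\text{otherwise}.\end{cases}$$

Every matching satisfies

$$E\sum_{j\le(b-1)m}\Gamma_j\le W_b .\tag{5}$$

To see this, apply Lemma 2 to $f_1,\dots,f_{bm}$ and to all inputs and outputs with times in $[1,bm]$. Let $I$ consist of the selected inputs and $K$ of their rows. By Lemma 3, each selected column contributes at least $\Gamma_j-C$ to the left side of Lemma 2.

Use uniform densities $w_i$ for the outputs. For the inputs, use the density proportional to $\exp(-(1+b^{-2})\ell(u))$, whose normalizing integral is at most $C\sigma b^2$. Each unselected input then contributes at least $-(1+b^{-2})\ell_j-\log(Cb^2)$. The last $m$ inputs account for the term $S_b-S_{b-1}$. This proves (5).

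Below, the errors hidden in $\succeq$ are absorbed into the term $Cb^2$ of $W_b$.

**Step 3: three matchings.**

*(a) Far points.* At the weight given by (F3), select all far columns. By (4), every column, selected or not, has $\Gamma_j\succeq(r-1)\ell_j-r\chi$. Thus

$$(r-1)S_{b-1}\le W_b+rmb\chi .\tag{6}$$

*(b) One column for each row.* Fix $t\le T$, and group the columns that have a pivot at weight $\rho_t$ according to their row $j+a_j$. The members of a group have distinct pivots, and all vectors $v(u)$ lie in a space of dimension at most $r$. By Lemma 3, a group has at most $r$ members. In each group, select the member that maximizes the total gain $G$ of the group.

We claim that $G\succeq\mu+D_i$ for every member $i$.

First, $G\succeq\mu+\chi-\ell_i$. If $i$ is alone, this follows from (3). Otherwise, consider selecting the member $i'\ne i$ with the largest $\ell_{i'}$. The term $(r-2)\ell_{i'}$ in (3) pays for the members other than $i$ and $i'$, of which there are at most $r-2$.

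Second, $G\succeq\mu+\ell_i^*-\chi$. If $i$ is near, this follows from the first bound, because $\ell_i\le\ell_i^*\le\chi+C$. If $i$ is far, all other members are near by (F2). By (4), selecting $i$ then gains at least $\mu+(r-1)(\ell_i^*-\chi)$, up to the allowed error. This proves the claim.

Each group therefore has $G\succeq\sum_i(\mu+D_i)/r$. A column without a pivot gains $-\ell_j\ge-\chi-D_j$. By Lemma 3, this happens to a given column for at most the fraction $M/T=\gamma/(16r)$ of the values of $t$. Averaging (5) over $t$ gives

$$E\sum_{j\le(b-1)m}\Big(\frac{\mu+D_j}{2r}-\frac{\gamma\chi}{16r}\Big)\le W_b .\tag{7}$$

*(c) Points at scale $R$.* We show that

$$E\sum_{j\le(b-1)m}\Big(\frac\chi2-\frac{2D_j}\gamma\Big)\le W_b .\tag{8}$$

If $\chi=0$, select nothing and use $\ell_j\le D_j$. Suppose that $\chi>0$, and let $\mathcal M=\{u\in[-U,U]:D(u)\le\gamma\chi\}$. Every $u\in\mathcal M$ has $d(u)\ge Re^{-\gamma\chi}$ and $|u-u_*|\le Re^{\gamma\chi}$. Comparing distances to the roots gives

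$$|v_i(u')|\le Q\,|v_i(u)|\quad(u,u'\in\mathcal M),\qquad Q=(3e^{2\gamma\chi})^{r-1}.$$

If $\mathcal M$ is not empty, apply part 1) of Lemma 3 to one of its points, with $\Lambda=2mQ^2$. This gives a weight $\rho\le\Lambda^{2M}$ at which all points of $\mathcal M$ have a common pivot. By the choice of $\gamma$,

$$m\log\rho\le8mM(r-1)\gamma\chi+C\le\chi/2+C .$$

Select exactly the columns with $u_j\in\mathcal M$. By (3), each has $\Gamma_j\succeq\chi/2$. Every other column has $D_j>\gamma\chi$, and hence $\Gamma_j\ge-\chi-D_j\ge\chi/2-2D_j/\gamma$. This proves (8).

Now add $\gamma/(4r)$ times (8) to (7). The terms $D_j$ cancel, and we obtain

$$c_*(b-1)(\mu+\chi)\le W_b,\qquad c_*=\frac\gamma{32r}.\tag{9}$$

**Step 4: growth.** Let $b_0\ge2$ be an integer, chosen below in terms of $q$ and $r$. By the first paragraph of the proof, we may assume that $\bar b>b_0$. Summing (9) over $b\le b_0$ gives

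$$c_*\binom{b_0}2(\mu+\chi)\le3S_{b_0}+b_0Z_{b_0}+Cb_0^3 .\tag{10}$$

Put $F_b=Z_b+Cb^2+rmb\chi$. Then (6) reads

$$rS_{b-1}\le(1+b^{-2})S_b+F_b .$$

Since $\ell_j\le L+C$, inequality (6) at $b=\bar b$ also gives $S_{\bar b-1}\le2m(L+C)+F_{\bar b}$. Iterate backwards from $\bar b-1$ to $b_0$, and use $\prod_{b\ge1}(1+b^{-2})<4$. This yields

$$S_{b_0}\le8m\,r^{b_0+1-\bar b}(L+C)+4r\sum_{b=b_0+1}^{\bar b}r^{b_0-b}F_b .\tag{11}$$

The coefficient of $\chi$ in (11) is at most $4r^2m(b_0+2)$. Fix $b_0$ so that $c_*\binom{b_0}2\ge12r^2m(b_0+2)$. After (11) is substituted into (10), the terms in $\chi$ can be dropped. What remains is

$$\mu\le C+C_*\Big(r^{-\bar b}L+\sum_{b\le\bar b}r^{-b}Z_b\Big).$$

Finally, $r^{-\bar b}\le r^{1-\tau/m}$ and $\sum_br^{-b}Z_b\le2\sum_{k\le\tau}r^{-k/m}\zeta_k$. The lemma follows. ∎
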